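# Critical Communication Gain of Saddle-Flow Dynamics for Distributed Feedback-Based Optimization with One Receiver per Sensor

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper determines how much communication gain the distributed feedback-based saddle flow of Chang, Colombino, Cortés and Dall'Anese needs when each sensor reports to a single actuator. We consider strongly convex costs, compact convex local sets and strictly feasible affine output constraints, over a connected undirected graph with $n$ nodes and Laplacian $L$. The critical gain is the least gain beyond which the flow converges for all sensor placements and all problems with actuator sensitivity at most $\sigma$. With one output constraint, it equals $\sigma$ times the mixing time of the graph, up to universal constants. With two or more, it lies between $\sigma\theta/4$ and $\sigma\theta/2$, where $\theta$ is $\sqrt n$ times the largest column norm of the pseudoinverse $L^+$. On vertex-transitive graphs, when $n$ constraints are allowed, it is exactly $\sigma/2$ times the Frobenius norm of $L^+$. The upper bounds are global, and the lower bounds come from periodic orbits. On bounded-degree expanders the critical gain has order $\sigma\log n$ for one constraint and $\sigma\sqrt n$ for two, whereas the known Linear Matrix Inequality can require order $\sigma n$.**

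Index Terms—**Distributed control, Optimization, Network analysis and control, Mixing times**

## I. Introduction and Problem Formulation

This paper studies a network of $n$ actuators that use measurements and peer-to-peer communication to steer a physical system to the solution of

$$\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad y:=\sum_{i=1}^nA_ix_i+w\le0. \tag{1}$$

Here $x_i\in\mathbb R^{N_i}$ is the input of actuator $i$, the vector $y\in\mathbb R^m$ is the output, and $w$ is an unknown constant that also absorbs the output limits. Sensor $k$ measures $y^{(k)}$ and reports it to actuator $s_k$.

In the algorithm of Chang, Colombino, Cortés and Dall'Anese [1], actuator $i$ holds an estimate $\lambda_i\in\mathbb R^m_+$ of the multiplier. Let $\lambda^{(k)}\in\mathbb R^n_+$ collect the $k$-th entries of these estimates. The dynamics are

$$\dot x_i=\Pi_{\mathcal T^{x_i}_{\mathcal X_i}}\big(-\nabla f_i(x_i)-A_i^\top\lambda_i\big),\tag{2a}$$

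$$\dot\lambda^{(k)}=\Pi_{\mathcal T^{\lambda^{(k)}}_{\mathbb R^n_+}}\big(y^{(k)}e_{s_k}-\kappa L\lambda^{(k)}\big),\tag{2b}$$

where $\Pi_{\mathcal T}$ is the projection onto the tangent cone, $L$ is the Laplacian of the communication graph, and $\kappa>0$ is the communication gain. One receiver per sensor is the sparsest pattern allowed in [1] and is the one used in its power-system experiment. Any other pattern reduces to it if all receivers but one ignore each measurement.

Convergence is proved in [1] under a Linear Matrix Inequality (LMI) that holds for large $\kappa$, and tightening this condition is posed there as a research direction. We ask which property of the graph actually sets the required gain, and whether the answer depends on the number of sensors.

If $f_i$ is $r_i$-strongly convex, we call $|A_i|^2/r_i$ the *sensitivity* of actuator $i$. It bounds the steady-state response of $A_ix_i$ to a change in $\lambda_i$. Let $\kappa^\star_m$ be the least gain beyond which (2) converges for every sensor placement and every problem with at most $m$ constraints and sensitivities at most $\sigma$, under Assumptions 1 and 2 below. Define

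$$\theta_s=\sqrt n\,|L^+e_s|,\qquad \theta=\max_s\theta_s. \tag{3}$$

Theorem III.8 shows that $\kappa_1^\star$ is comparable to $\sigma$ times the mixing time, and that $\sigma\theta/4\le\kappa^\star_m\le\sigma\theta/2$ for all $m\ge2$. A second sensor can therefore raise the critical gain exponentially, from order $\log n$ to order $\sqrt n$, while all further sensors cost at most a factor of two. On vertex-transitive graphs with $m\ge n$, the upper bound is exact.

The gather-and-broadcast methods that precede [1], such as [2], have no consensus gain. Later work on distributed feedback optimization, such as the asynchronous scheme [3] and the model-free scheme [4], analyzes different algorithms. To our knowledge, the LMI remains the best published condition for (2), and no necessary condition has been published. For decentralized stochastic gradient descent, [5] shows that the spectral gap alone does not explain the role of the graph.

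Our proofs use passivity in the velocities, as in [6], [7], together with causal and noncausal filters in the spirit of O'Shea [8] and Zames and Falb [9]. The main difficulty is the projection in (2b), which pins one estimate at zero while the others remain positive. Lemma III.3 shows that the projection then acts with a favorable sign.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_1$ for the $\ell_1$ norm, and $|\cdot|_F$ for the Frobenius norm. For $a\in\mathbb R^n$, let $\bar a=\mathbf 1^\top a/n$ and $a_\perp=a-\bar a\mathbf 1$. The Laplacian is positive semidefinite, and $L^+=\int_0^\infty(e^{-Lt}-\mathbf 1\mathbf 1^\top/n)\,dt$. Set

$$d(t)=\tfrac12\max_{i,j}|e^{-Lt}(e_i-e_j)|_1,\qquad t_{\rm mix}=\min\{t:d(t)\le1/e\}.$$

The function $d$ is nonincreasing and submultiplicative [10, Ch. 2]. Hence $d(t)\le e^{-\lfloor t/t_{\rm mix}\rfloor}$, and

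$$\int_0^\infty d(t)\,dt\le1.582\,t_{\rm mix},\qquad\int_0^\infty t\,d(t)\,dt\le1.712\,t_{\rm mix}^2. \tag{4}$$

We use a theorem of Aldous [11], [10, Theorem 4.6] on continuous-time reversible chains. It gives a universal constant $c_0>0$ such that, on every connected weighted graph,

$$\max_{i,j}|L^+(e_i-e_j)|_1\ge c_0\,t_{\rm mix}. \tag{5}$$

A *signal* is a bounded measurable function on $[0,\infty)$, extended by zero to negative times. For a horizon $T$, let $\langle a,b\rangle=\int_0^Ta^\top b\,dt$ and $\|a\|^2=\langle a,a\rangle$. The symbol $O(1)$ denotes a quantity bounded uniformly in $T$; the bound may depend on the trajectory. We write $a\doteq b$ if $a-b$ decays exponentially.

Replacing $a$ by such a $b$ changes inner products and norms by $O(1)$. Integration by parts between Lipschitz signals also costs $O(1)$. For an integrable kernel $\psi$ on $[0,\infty)$, Young's inequality gives $\|\psi*a\|\le\|a\|\int|\psi|$.

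For $\tau>0$, define the past and future averages

$$a_\tau(t)=\frac1\tau\int_0^\infty e^{-h/\tau}a(t-h)\,dh,\qquad a^\tau(t)=\frac1\tau\int_0^\infty e^{-h/\tau}a(t+h)\,dh.$$

Their derivatives satisfy $\tau\dot a_\tau=a-a_\tau$ and $\tau\dot a^\tau=a^\tau-a$. If $a$ is Lipschitz, then $\dot a_\tau\doteq(\dot a)_\tau$ and $\dot a^\tau=(\dot a)^\tau$. Finally, let $\Delta_ha=a(\cdot+h)-a$.

**Lemma II.1.** *For signals $a,b$ and $0<\tau\le\tau'$:*

1. *$\langle a_\tau,b\rangle=\langle a,b^\tau\rangle+O(1)$ and $\langle a,a-a^\tau\rangle\ge-O(1)$;*
2. *$\|\dot a^\tau\|^2=\|\dot a_\tau\|^2+O(1)$ and $\|\dot a_\tau\|^2\ge\|\dot a_{\tau'}\|^2-O(1)$;*
3. *$\langle\dot a_\tau,\dot b_\tau\rangle=\frac1{2\tau^3}\int_0^\infty e^{-h/\tau}\langle\Delta_ha,\Delta_hb\rangle\,dh+O(1)$.*

*Proof:* Set $a$ and $b$ to zero outside $[0,T]$ and integrate over $\mathbb R$. This changes $\langle\Delta_ha,\Delta_hb\rangle$ by $O(h)$. It changes every other inner product by $O(1)$, because the kernels decay exponentially. The claims now follow from Parseval's identity, since the two averages have transfer functions $1/(1\pm\mathrm j\omega\tau)$ and

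$$\frac1{2\tau^3}\int_0^\infty e^{-h/\tau}|e^{\mathrm j\omega h}-1|^2dh=\frac{\omega^2}{1+\omega^2\tau^2}.\qquad\blacksquare$$

System (2) is a subgradient flow with an affine perturbation. It therefore has a unique Carathéodory solution from each initial state in $\prod_i\mathcal X_i\times\mathbb R_+^{mn}$, and this solution depends continuously on the initial state [12, Ch. III].

In [1], the dual projection is applied to the measurement term alone. Every Carathéodory solution of that system also solves (2). Indeed, the two systems can differ only when $\lambda^{(k)}_{s_k}=0$, and at almost every such time $\dot\lambda^{(k)}_{s_k}=0$. In the version of [1] this forces $y^{(k)}\le0$ and $(L\lambda^{(k)})_{s_k}=0$, so the right-hand sides agree. The periodic orbits constructed below activate no projection. Our bounds thus apply to both versions.

## III. The Critical Communication Gain

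We write $A=[A_1,\dots,A_n]$ and $u_i=A_ix_i$, and make the following assumptions.

**Assumption 1. *(Optimization problem).*** *Each $\mathcal X_i$ is compact and convex. Each $f_i$ is continuously differentiable and $r_i$-strongly convex, with $r_i>0$ and $|A_i|^2\le\sigma r_i$. There is $x^\circ\in\prod_i\mathcal X_i$ with $Ax^\circ+w<0$.*

**Assumption 2. *(Sensing and communication).*** *The weighted communication graph is connected and undirected, with $n\ge2$ nodes. Sensor $k$ reports only to actuator $s_k$.*

A solution *converges* if $x(t)$ tends to the minimizer of (1) and $(\lambda_1,\dots,\lambda_n)$ approaches the set of tuples $(\lambda^\star,\dots,\lambda^\star)$ with $\lambda^\star$ an optimal multiplier. The algorithm converges if all its solutions do.

Replacing $L$ by $\kappa L$ divides $\theta_s$ and $t_{\rm mix}$ by $\kappa$. In the proofs of Sections III-A to III-C we therefore set $\kappa=1$.

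When a single constraint is under discussion, we drop the index $k$. Since $-L$ has nonnegative off-diagonal entries, the projection in (2b) acts only at node $s$. Thus, almost everywhere,

$$\dot\lambda=-L\lambda+e_sv,\qquad v=y+\nu,\qquad0\le\nu\le\max(0,-y), \tag{6}$$

and $\nu>0$ implies $\lambda_s=\dot\lambda_s=0$. In particular, $v$ is bounded and $n\dot{\bar\lambda}=v$.

### A. Basic estimates

**Lemma III.1. *(Actuators).*** *Let $x_i,\tilde x_i$ solve (2a) with $\lambda_i$ replaced by Lipschitz signals $\ell,\tilde\ell$, from the same initial state, and let $\tilde u_i=A_i\tilde x_i$. For every $\tau>0$,*

$$\|u_i-\tilde u_i\|\le\sigma\|\ell-\tilde\ell\|, \tag{7a}$$

$$r_i\|\dot x_i\|^2\le-\langle\dot u_i,\dot\ell\rangle+O(1), \tag{7b}$$

$$\|\dot u_{i,\tau}\|^2/\sigma\le-\langle\dot u_{i,\tau},\dot\ell_\tau\rangle+O(1), \tag{7c}$$

$$\langle\dot u_i,\dot\ell_\tau\rangle\le O(1). \tag{7d}$$

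*Proof:* We drop the index $i$. The state $x$ is Lipschitz, because the vector field is bounded. Strong convexity and monotonicity of the normal cone give, for any two solutions,

$$\tfrac12\tfrac{d}{dt}|x-\tilde x|^2\le-r|x-\tilde x|^2-(u-\tilde u)^\top(\ell-\tilde\ell). \tag{8}$$

Since $r|x-\tilde x|^2\ge|u-\tilde u|^2/\sigma$, integration gives (7a). Applying (8) to a solution and its time shift gives

$$\|\Delta_hu\|^2/\sigma\le r\|\Delta_hx\|^2\le-\langle\Delta_hu,\Delta_h\ell\rangle+\tfrac12|x(h)-x(0)|^2.$$

Dividing by $h^2$ and letting $h\to0$ proves (7b). Averaging over $h$ as in Lemma II.1(3) proves (7c).

For (7d), let $g=-\dot x-A^\top\ell$. This is $\nabla f(x)$ plus a normal vector orthogonal to $\dot x$, so $\langle g,\dot x\rangle=f(x(T))-f(x(0))=O(1)$. Convexity gives $g^\top\Delta_hx\le\Delta_h(f\circ x)$. Averaging over $h$ and integrating in time gives $\langle g,\dot x^\tau\rangle\le O(1)$. Hence $\langle g,\dot x-\dot x^\tau\rangle\ge-O(1)$, and Lemma II.1(1) yields

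$$\langle\ell,\dot u-\dot u^\tau\rangle\le-\langle\dot x,\dot x-\dot x^\tau\rangle+O(1)\le O(1).$$

The left-hand side equals $\langle\ell-\ell_\tau,\dot u\rangle+O(1)=\tau\langle\dot\ell_\tau,\dot u\rangle+O(1)$. ∎

**Lemma III.2. *(Boundedness and limit points).*** *Under Assumptions 1 and 2, every solution of (2) is bounded and Lipschitz. If $\|\dot y_\tau\|=O(1)$ for some $\tau>0$, the solution converges.*

*Proof:* By (6), each $\lambda^{(k)}_\perp$ solves a stable linear system with bounded input, so it is bounded. So is $\bar\lambda^{(k)}\nu^{(k)}=(\bar\lambda^{(k)}-\lambda^{(k)}_{s_k})\nu^{(k)}$. Let $\bar\lambda=\frac1n\sum_i\lambda_i\ge0$ and $W=\frac12|x-x^\circ|^2+\frac n2|\bar\lambda|^2$. For some constants $C,C'$,

$$\dot W\le C-\bar\lambda^\top A(x-x^\circ)+\bar\lambda^\top(y+\nu)\le C'+\bar\lambda^\top(Ax^\circ+w).$$

This is negative for large $|\bar\lambda|$. Since $x$ is bounded, $W$ is bounded, and so are the solution and its velocity.

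If $\|\dot y_\tau\|=O(1)$, then $\dot y_\tau=(y-y_\tau)/\tau$ is Lipschitz and square integrable, so it tends to zero. Every limit point therefore lies on a bounded solution, defined on $\mathbb R$, along which $y$ is constant. Consider one constraint along that solution.

- The case $y>0$ is impossible, because $n\dot{\bar\lambda}\ge y$.
- If $y=0$, then $\dot\lambda=-L\lambda$. Boundedness in backward time makes $\lambda$ a constant multiple of $\mathbf 1$.
- If $y<0$, then $\frac12\frac d{dt}|\lambda|^2=-\lambda^\top L\lambda+y\lambda_s\le-c|\lambda|^2$ for some $c>0$, because $\lambda_s\ge0$ is bounded and the graph is connected. Boundedness in backward time gives $\lambda\equiv0$.

Thus all $\lambda_i$ are constant and equal. By (8), applied to $x$ and its time shifts, $x$ is constant as well. The limit point satisfies the KKT conditions of (1). ∎

The next lemma controls the dual projection. Its proof shows that, while the projection is active, the future average of $v$ is at least its present value, up to a transient.

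**Lemma III.3. *(Look-ahead inequality).*** *Along every solution of (2), for each constraint and each $\tau>0$,*

$$\langle\dot y,v^\tau\rangle\ge\tau\|\dot v_\tau\|^2-O(1). \tag{9}$$

*Proof:* Let $\rho=1/\tau$. Taking future averages in (6) gives $\rho(\lambda^\tau-\lambda)=-L\lambda^\tau+e_sv^\tau$. Subtracting (6),

$$(\rho I+L)(\lambda^\tau-\lambda)=\dot\lambda+e_s(v^\tau-v).$$

Multiplying by $\eta^\top$, where $\eta=(\rho I+L)^{-1}e_s$, we obtain

$$\eta_s(v^\tau-v)=\lambda_s^\tau-\lambda_s-\eta^\top\dot\lambda,\qquad\eta_s>0. \tag{10}$$

Let $L_0\succ0$ be $L$ with row and column $s$ removed. Let $c$ collect the weights of the edges at $s$, and let the subscript $-s$ denote the entries other than $s$. Then

$$\eta_{-s}=\eta_s(\rho I+L_0)^{-1}c,\qquad\dot\lambda_{-s}=-L_0\lambda_{-s}+c\lambda_s.$$

At almost every time $t$ with $\nu(t)>0$ we have $\lambda_s=\dot\lambda_s=0$. Since $\lambda_s^\tau\ge0$, identity (10) then gives

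$$
\begin{aligned}
v^\tau-v&\ge c^\top(\rho I+L_0)^{-1}L_0\lambda_{-s}(t)\\
&=c^\top(\rho I+L_0)^{-1}L_0e^{-L_0t}\lambda_{-s}(0)+\int_0^t\big[c^\top(\rho I+L_0)^{-1}L_0e^{-L_0h}c\big]\lambda_s(t-h)\,dh.
\end{aligned}
$$

The first term decays exponentially. The bracket is a positive semidefinite quadratic form in $c$, and $\lambda_s\ge0$, so the integral is nonnegative. Hence $\langle\nu,\dot v^\tau\rangle\ge-O(1)$.

Now integrate by parts and use $y=v-\nu$ and $v=v^\tau-\tau\dot v^\tau$:

$$\langle\dot y,v^\tau\rangle=\langle\nu,\dot v^\tau\rangle-\langle v,\dot v^\tau\rangle+O(1)\ge\tau\|\dot v^\tau\|^2-O(1).$$

Lemma II.1(2) completes the proof. ∎

### B. Case with one constraint and one sensor

**Theorem III.4. *(Convergence at the mixing time).*** *Under Assumptions 1 and 2, if $m=1$ and $\kappa\ge17\,\sigma t_{\rm mix}$, then (2) converges.*

*Proof:* Let $\psi_i(t)=(e^{-Lt})_{is}-1/n$, so that

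$$\lambda_i\doteq\bar\lambda+\psi_i*v. \tag{11}$$

Set $z_i=\int\psi_i$, $\alpha_i=\int|\psi_i|$ and $\beta_i=\int t|\psi_i|$. Since $\sum_i|\psi_i(t)|\le2d(t)$, (4) gives

$$\alpha:=\sum_i\alpha_i\le3.164\,t_{\rm mix},\qquad\beta:=\sum_i\beta_i\le3.424\,t_{\rm mix}^2.$$

By symmetry and Cauchy–Schwarz, as in [13],

$$n(e^{-2Lt})_{is}\ge\Big(\sum_j\min\{(e^{-Lt})_{ij},(e^{-Lt})_{sj}\}\Big)^2\ge(1-d(t))^2\ge1-2d(t).$$

Hence $-nz_i\le4\int d<7t_{\rm mix}$. Fix $\tau=7t_{\rm mix}$, so that $\delta_i:=\tau+nz_i>0$ for all $i$. Define

$$p=\dot v_\tau,\qquad P=\|p\|,\qquad U_i=\|\dot u_{i,\tau}\|,\qquad K_i=-\langle\dot u_{i,\tau},v_\tau\rangle,$$

and let $U=\sum_iU_i$ and $K=\sum_i\max(K_i,0)$. We derive three inequalities among these quantities.

First, Lemma II.1(1) and $v=v_\tau+\tau p$ give $\langle\dot u_i,v^\tau\rangle=-K_i+\tau\langle\dot u_{i,\tau},p\rangle+O(1)$. Summing over $i$ and using (9),

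$$\sum_iK_i\le-\tau P^2+\tau UP+O(1). \tag{12}$$

Second, (11) gives $\dot\lambda_{i,\tau}\doteq v_\tau/n+\psi_i*p$. By (7c), $U_i^2/\sigma\le K_i/n+\alpha_iU_iP+O(1)$. Solving this quadratic inequality gives $U_i\le\sigma\alpha_iP+\sqrt{\sigma\max(K_i,0)/n}+O(1)$. By Cauchy–Schwarz,

$$U\le\sigma\alpha P+\sqrt{\sigma K}+O(1). \tag{13}$$

Third, we compare each actuator with a fictitious one. Let $\xi=\bar\lambda_\tau$, so that $n\dot\xi\doteq v_\tau$. Drive $\tilde x_i$, from the initial state $x_i(0)$, by the Lipschitz signal $\ell_i=\xi+\delta_i\dot\xi$.

Since $(\ell_i)_{\delta_i}\doteq\xi$, inequality (7d) with time constant $\delta_i$ gives $\langle\dot{\tilde u}_i,v_\tau\rangle\le O(1)$. Equivalently, $\langle\tilde u_i,p\rangle\ge-O(1)$. Moreover, $\bar\lambda=\xi+\tau\dot\xi$, so (11) gives

$$\lambda_i-\ell_i\doteq\psi_i*v-z_iv_\tau=(\tau\psi_i+\chi_i)*p,\qquad\chi_i(t):=-\int_t^\infty\psi_i.$$

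Because $\int|\chi_i|\le\beta_i$, (7a) yields $\|u_i-\tilde u_i\|\le\sigma(\tau\alpha_i+\beta_i)P+O(1)$. Integration by parts gives $K_i=\langle u_i-\tau\dot u_{i,\tau},p\rangle+O(1)$. Therefore

$$K_i\ge-\sigma(\tau\alpha_i+\beta_i)P^2-\tau U_iP-O(1+P). \tag{14}$$

Write $K=\sum_iK_i+\sum_i\max(-K_i,0)$ and apply (12) and (14), and then (13):

$$
\begin{aligned}
K+\tau P^2&\le2\tau UP+\sigma(\tau\alpha+\beta)P^2+O(1+P)\\
&\le2\tau P\sqrt{\sigma K}+\sigma(3\tau\alpha+\beta)P^2+O(1+P).
\end{aligned}\tag{15}
$$

Since $2\tau P\sqrt{\sigma K}\le K+\sigma\tau^2P^2$, it follows that

$$\big[1-\sigma(\tau+3\alpha+\beta/\tau)\big]\,\tau P^2\le O(1+P).$$

We have $\tau+3\alpha+\beta/\tau\le16.99\,t_{\rm mix}$, so the bracket is positive and $P=O(1)$. Then (15) gives $K=O(1)$, and (13) gives $U=O(1)$. Thus $\|\dot y_\tau\|\le U+O(1)=O(1)$, and Lemma III.2 applies. ∎

### C. General case: multiple constraints and multiple sensors

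With several sensors, the time constant $\delta_i$ would have to depend on the constraint, and the preceding argument fails. Instead, we bound how far each projected dual network is from being passive.

**Lemma III.5. *(Passivity shortage of the dual network).*** *Let $\kappa=1$, and consider one constraint along a solution of (2). For every $\mathbb R^n$-valued Lipschitz signal $q$ with $\mathbf 1^\top\dot q=\dot y$,*

$$\langle\dot q,\dot\lambda\rangle\ge-\frac{\theta_s}2\|\dot q\|^2-O(1).$$

*Proof:* Let $\varphi_2,\dots,\varphi_n$ be orthonormal eigenvectors of $L$ with positive eigenvalues $1/t_2,\dots,1/t_n$. Set $\gamma_j=n(e_s^\top\varphi_j)^2$, so that $\theta_s^2=\sum_j\gamma_jt_j^2$. Define

$$p_j=\dot v_{t_j},\qquad D_j=\|p_j\|^2-\|\dot y\|^2,\qquad H=\sum_j\gamma_jt_j,\qquad S=\sum_j\gamma_jt_j^2D_j,\qquad J=\langle\dot y,v\rangle.$$

By (6), $\varphi_j^\top\dot\lambda\doteq(e_s^\top\varphi_j)\,t_jp_j$. Consequently,

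$$n\dot\lambda_s\doteq v+\sum_j\gamma_jt_jp_j,\qquad n\langle\dot\lambda,L\dot\lambda\rangle=\sum_j\gamma_jt_j\|p_j\|^2+O(1), \tag{16}$$

$$S=n\|\dot\lambda_\perp\|^2-\theta_s^2\|\dot y\|^2+O(1). \tag{17}$$

We bound $J$ from below in two ways. Monotonicity of the normal cone gives

$$\tfrac12\tfrac d{dt}|\Delta_h\lambda|^2\le-(\Delta_h\lambda)^\top L\Delta_h\lambda+\Delta_hy\,\Delta_h\lambda_s.$$

As in the proof of (7b), this implies $\langle\dot\lambda,L\dot\lambda\rangle\le\langle\dot y,\dot\lambda_s\rangle+O(1)$. Substituting (16) and using $2\langle\dot y,p_j\rangle\le\|\dot y\|^2+\|p_j\|^2$, we get $2J\ge\sum_j\gamma_jt_jD_j-O(1)$. By Lemma II.1(2),

$$\theta_s^2\sum_j\gamma_jt_jD_j-HS=\sum_{j<l}\gamma_j\gamma_lt_jt_l(t_l-t_j)(D_j-D_l)\ge-O(1).$$

Therefore

$$2J\ge\frac H{\theta_s^2}\,S-O(1). \tag{18}$$

For the second bound, write $v=v^\tau-\tau\dot v^\tau$. Inequality (9) and Lemma II.1(2) give

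$$J\ge\tau\|\dot v^\tau\|^2-\tau\langle\dot y,\dot v^\tau\rangle-O(1)\ge\frac\tau2\big(\|\dot v_\tau\|^2-\|\dot y\|^2\big)-O(1).$$

With $\tau=t_j$ this reads $2J\ge t_jD_j-O(1)$. Multiplying by $\gamma_jt_j$ and summing,

$$2J\ge\frac1H\,S-O(1). \tag{19}$$

The number $1/\theta_s$ is the geometric mean of $H/\theta_s^2$ and $1/H$, so it lies between them. A convex combination of (18) and (19) thus gives $2J\ge S/\theta_s-O(1)$. Using (17) and completing the square,

$$
\begin{aligned}
\langle\dot q,\dot\lambda\rangle&=\frac Jn+\langle\dot q_\perp,\dot\lambda_\perp\rangle\ge\frac{\|\dot\lambda_\perp\|^2}{2\theta_s}+\langle\dot q_\perp,\dot\lambda_\perp\rangle-\frac{\theta_s}{2n}\|\dot y\|^2-O(1)\\
&\ge-\frac{\theta_s}2\Big(\|\dot q_\perp\|^2+\frac{\|\dot y\|^2}n\Big)-O(1).
\end{aligned}
$$

The expression in parentheses equals $\|\dot q\|^2$. ∎

**Theorem III.6. *(Convergence with any number of constraints).*** *Under Assumptions 1 and 2, let $\Theta=\mathrm{diag}(\theta_{s_1},\dots,\theta_{s_m})$. If*

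$$A_i^\top\Theta A_i\prec2\kappa r_iI\qquad\text{for all }i, \tag{20}$$

*then (2) converges. In particular, it converges whenever $\kappa>\sigma\theta/2$.*

*Proof:* Apply Lemma III.5 to constraint $k$ with $q=(u_1^{(k)},\dots,u_n^{(k)})$, and sum over $k$. Together with (7b), this gives

$$\sum_ir_i\|\dot x_i\|^2\le-\sum_i\langle\dot u_i,\dot\lambda_i\rangle+O(1)\le\frac12\sum_i\langle\dot x_i,A_i^\top\Theta A_i\dot x_i\rangle+O(1).$$

By (20), $\|\dot x\|=O(1)$. Hence $\|\dot y_\tau\|\le\|\dot y\|+O(1)=O(1)$, and Lemma III.2 applies. ∎

Once the numbers $\theta_{s_k}$ are known, each actuator can check (20) from its own data.

### D. Oscillations and the critical gain

We now construct problems on which (2) does not converge. Given $s_1,\dots,s_m$, let $Z_i=\mathrm{diag}(L^+_{is_1},\dots,L^+_{is_m})$.

**Proposition III.7. *(Periodic orbits).*** *Let Assumption 2 hold. Let $g_1,\dots,g_n\in\mathbb R^m$ sum to a unit vector $g$ with positive entries, and suppose that $\pi_i:=g_i^\top g>0$ for all $i$. If*

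$$\kappa\sum_i|g_i|^2<-\sigma\sum_ig_i^\top Z_ig, \tag{21}$$

*then there is a problem satisfying Assumption 1, with scalar inputs and quadratic costs, for which (2) has a periodic solution with nonconstant $x$.*

*Proof:* Write $g_i=\pi_ig+d_i$. Then $\sum_i\pi_i=1$, $\sum_id_i=0$ and $d_i\perp g$. Let $B$ be the matrix with columns $b_i=g_i/\sqrt{\pi_i}$, so that

$$BB^\top=gg^\top+\sum_id_id_i^\top/\pi_i.$$

Multiplying all $d_i$ by a common factor close to one preserves the hypotheses. We may therefore assume that $1$ is a simple eigenvalue of $BB^\top$. It is then a simple eigenvalue of $B^\top B$, with unit eigenvector $\zeta=(\sqrt{\pi_i})_i$, and $B\zeta=g$.

For $\varepsilon>0$ and $0<\sigma'\le\sigma$, take

$$A=\varepsilon B,\qquad w=0,\qquad\mathcal X_i=[-1,1],\qquad f_i(x_i)=\frac{\varepsilon^2|b_i|^2}{2\sigma'}x_i^2-\varepsilon(b_i^\top\mathbf 1)x_i.$$

Every sensitivity equals $\sigma'$, and $x^\circ=-\zeta$ is strictly feasible. The point $x=0$, $\lambda_i=\mathbf 1$ is an equilibrium, and (2) is affine near it.

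We look for a deviation from this equilibrium proportional to $e^{\varepsilon\mu t}$. For small complex $z\ne0$,

$$(zI+\kappa L)^{-1}e_s=\frac{\mathbf 1}{nz}+\frac{L^+e_s}\kappa+O(z).$$

Eliminating the dual variables shows that such a deviation exists, with $x$-component $\hat x\ne0$, whenever

$$\Big[\mu^2I+\frac1nB^\top B+\varepsilon\mu\big(R+E(\varepsilon\mu)\big)\Big]\hat x=0.$$

Here $R=\mathrm{diag}(|b_i|^2/\sigma')$, the matrix $E$ is analytic near zero, and $E(0)_{ij}=b_i^\top Z_ib_j/\kappa$.

At $\varepsilon=0$, the determinant of the bracket has a simple zero at $\mu=\mathrm j/\sqrt n$. By the implicit function theorem, this zero continues as $\mu=\mathrm j/\sqrt n-\frac\varepsilon2\zeta^\top(R+E(0))\zeta+O(\varepsilon^2)$. Thus

$$\mathrm{Re}\,\mu=-\frac\varepsilon2\Big(\frac1{\sigma'}\sum_i|g_i|^2+\frac1\kappa\sum_ig_i^\top Z_ig\Big)+O(\varepsilon^2).$$

The root is continuous in $\sigma'$, and the expansion is uniform on compact subintervals of $(0,\sigma]$.

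The expression in parentheses is negative at $\sigma'=\sigma$ by (21), and it is positive for small $\sigma'$. For small $\varepsilon$, some intermediate $\sigma'$ therefore makes $\mu$ purely imaginary and nonzero. Adding a small multiple of the real part of this mode to the equilibrium gives the required periodic solution. ∎

**Theorem III.8. *(Critical gains).*** *Let $\kappa^\star_m$ be the infimum of all $\kappa_0$ such that, for every $\kappa>\kappa_0$, algorithm (2) converges for all problems and sensor placements that satisfy Assumptions 1 and 2 and have at most $m$ constraints. On every connected undirected graph:*

1. *$\frac{c_0}4\,\sigma t_{\rm mix}\le\kappa^\star_1\le17\,\sigma t_{\rm mix}$, with $c_0$ the universal constant in (5);*
2. *$\frac14\sigma\theta\le\kappa^\star_m\le\frac12\sigma\theta$ for every $m\ge2$;*
3. *$\kappa^\star_m\ge\frac\sigma2|L^+|_F$ for every $m\ge n$.*

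*If the weighted graph is vertex-transitive, with nonzero Laplacian eigenvalues $\mu_2,\dots,\mu_n$, then for every $m\ge n$,*

$$\kappa^\star_m=\frac\sigma2|L^+|_F=\frac\sigma2\Big(\sum_{j=2}^n\mu_j^{-2}\Big)^{1/2}. \tag{22}$$

*Proof:* The upper bounds are Theorems III.4 and III.6.

For 1), choose $s$ to maximize the $\ell_1$ norm of $z=L^+e_s$. By (5), $|z|_1\ge c_0t_{\rm mix}/2$. Let $(g_i)$ be the uniform probability vector on $\{i:z_i<0\}$. Since $\mathbf 1^\top z=0$, inequality (21) reads $\kappa<\sigma|z|_1/2$. It survives a small perturbation that makes all $g_i$ positive and preserves their sum, so Proposition III.7 applies.

For several constraints, take distinct $s_1,\dots,s_m$ and set

$$g=\frac{\mathbf 1}{\sqrt m},\qquad\hat z=\frac1m\sum_kL^+e_{s_k},\qquad V=\frac1m\sum_k|L^+e_{s_k}-\hat z|^2>0.$$

Define

$$g_i=\frac gn-\frac{(Z_i-\hat z_iI)g}{\sqrt{nV}}.$$

Then $\sum_ig_i=g$ and $\pi_i=1/n$. Also $\sum_i|g_i|^2=2/n$ and $-\sum_ig_i^\top Z_ig=\sqrt{V/n}$. Proposition III.7 therefore gives a periodic orbit whenever

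$$\kappa<\frac\sigma2\sqrt{nV}.$$

For 2), take two sensors and choose $s_1$ with $\theta_{s_1}=\theta$. The average of $L^+(e_{s_1}-e_j)$ over $j$ is $L^+e_{s_1}$. Hence some $s_2$ satisfies $|L^+(e_{s_1}-e_{s_2})|\ge\theta/\sqrt n$, which gives $nV\ge\theta^2/4$.

For 3), place one sensor at each node. Then $\hat z=0$ and $nV=|L^+|_F^2$.

On a vertex-transitive graph all columns of $L^+$ have the same norm. Thus $\theta=|L^+|_F$, and (22) follows from 2) and 3). ∎

**Remark III.9.** The constants $r_i$ may differ between actuators, and the lower bounds in 1)–3) use this freedom. Formula (22) does not need it. In the vertex-transitive construction the norms $|b_i|$ are all equal, so the oscillating problem has a common strong convexity constant, as assumed in [1].

**Remark III.10.** Condition (21) explains the jump from one sensor to two. For $m=1$, the requirement $\pi_i>0$ forces every $g_i$ to be positive. The positive entries of $L^+e_s$, which can be large near the sensor, then only add damping. For $m\ge2$, the components of $g_i$ orthogonal to $g$ have no sign restriction, and those entries can drive an oscillation.

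## IV. Examples on Standard Networks

To compare with [1], take one sensor at $s$, scalar inputs, $A_i=1$ and $r_i=1/\sigma$. Evaluate the quadratic form of the LMI [1, eq. (9)], with Laplacian $\kappa L$, at the vector $(t\mathbf 1,-L^+e_s)$. Its free parameters drop out, and the value is

$$-\frac n\sigma t^2+nL^+_{ss}\,t-\kappa L^+_{ss}.$$

This is negative for all $t$ only if $\kappa>\sigma nL^+_{ss}/4$. For the worst sensor location, the LMI therefore requires $\kappa>\frac\sigma4\,\mathrm{tr}\,L^+$.

The table lists orders of magnitude for unit edge weights and $\sigma=1$. The entries follow from Theorem III.8 and standard estimates of spectra and mixing times [10].

| Graph | LMI requires at least | $\kappa^\star_m$, $m\ge2$ | $\kappa^\star_1$ |
|---|---|---|---|
| Ring | $n^2$ | $n^2$ | $n^2$ |
| Two-dimensional torus | $n\log n$ | $n$ | $n$ |
| Three-dimensional torus | $n$ | $n^{2/3}$ | $n^{2/3}$ |
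| Torus of fixed dimension $d\ge5$ | $n$ | $n^{1/2}$ | $n^{2/d}$ |
| Bounded-degree expander | $n$ | $n^{1/2}$ | $\log n$ |
| Complete graph | $1$ | $n^{-1/2}$ | $n^{-1}$ |

For the complete graph, (22) gives $\kappa^\star_n=\sigma\sqrt{n-1}/(2n)$. For the three-node ring used in [1], this is $\sigma\sqrt2/6$.

These are worst-case comparisons. For a particular matrix $A$, the LMI can be less demanding than (20), for instance when a measured output depends only on the actuator that receives it.

## V. Conclusions and Outlook

For one receiver per sensor, we have determined the critical communication gain of the distributed feedback-based saddle flow up to universal constants on every connected undirected graph. We have determined it exactly on vertex-transitive graphs when $n$ constraints are allowed. One constraint requires a gain proportional to the mixing time, and two or more require a gain proportional to $\theta$.

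Several questions remain open. The sign argument in Lemma III.3 uses a single projected node, so our upper bounds do not cover sensors whose measurements enter at several actuators. We have not found the exact constant on general graphs. Finally, the proofs give no convergence rate, and when the optimal multiplier is not unique they give convergence only to the set of optimal multipliers.
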